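# Variable selection in linear random coefficient models: The optimal threshold for sign recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection of the non-zero variances and covariances in a linear regression with $p$ random coefficients whose means are unknown and unrestricted. Hermann and Holzmann state sign-consistency of the adaptive LASSO when $p^4/n\to0$ and the $s$ non-zero entries are of larger order than $p\sqrt{s/n}$. We show that, apart from the variance of the intercept, the correct signal level is $\sqrt{n\log p}/(n-p)$. An iterated adaptive LASSO attains this level for $s$ nearly as large as $n$. It needs only four moments of the coefficients, and the regressors may be dependent, finitely supported and of unknown distribution. A matching lower bound holds for every regressor distribution that we allow. In particular, for signals of fixed small size, the number of observations needed beyond the first $p$ is of order $\sqrt{p\log p}$.

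## 1 Introduction

When many covariates are recorded, one often expects that only some of them act differently on different individuals. Finding these covariates, and the pairs whose effects are correlated, is a selection problem for second moments. We study it in the model

$$Y=B_0+W^\top B=X^\top A,\qquad X=(1,W^\top)^\top,\quad A=(B_0,B^\top)^\top, \tag{1}$$

where $X$ and $A$ are independent random vectors in $\mathbb R^p$, $p\ge2$. We write $\mu^*=\mathbb EA$ and $\Sigma^*=\operatorname{Cov}(A)$. The data are $n$ independent copies of $(Y,X)$.

Estimation of $\Sigma^*$ from squared residuals goes back to Hildreth and Houck (1968). The work closest to ours is Hermann and Holzmann (2021), cited below as HH. Their Theorem 10 gives sign-consistency of the adaptive LASSO of Zou (2006) under $p^4/n\to0$, which they relax to $p^2/n\to0$ for sub-Gaussian coefficients. Taken together, their tuning conditions require the $s$ non-zero entries to be of larger order than $p\sqrt{s/n}$.

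Several papers treat neighbouring problems. Hermann and Holzmann (2020) recover signs in heteroscedastic mean regression with sub-Gaussian regressors, for $n\gtrsim s^2\log p$ and signals of order $s\sqrt{\log p/n}$. Their response is observed directly, so no first-stage error arises. Kolar and Sharpnack (2012) select a log-linear variance function when the mean is sparse. Chen, Wang and Yu (2026) select random effects from repeated measurements, with theory that takes the mean as known and assumes irrepresentability.

With many regressors and a dense mean, the entrywise square of the residual projection becomes important (Cattaneo, Jansson and Newey, 2018). Dobriban and Su (2018) show that it is generically invertible once $n-p$ exceeds about $\sqrt{2p}$, and they bound its condition number for $p/n<1/2$. Li and Yao (2019) give tests for heteroscedasticity with many regressors. These papers do not determine a selection threshold.

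We show that the price of the unknown means is the replacement of $n$ by the effective sample size $(n-p)^2/n$. Both our upper and our lower bound cover the case $p/n\to1$, where the fitted means are far from consistent. The main work is a set of bounds, free of logarithmic losses, for the compression of a diagonal matrix to the residual space. The diagonal matrix and the residual space depend on the same regressors.

Some ingredients are borrowed. The reweighting scheme and its contraction argument are those of Zhang (2013). Clipping of heavy-tailed responses is used, for example, by Fan, Wang and Zhu (2021). We also use the small-ball method of Koltchinskii and Mendelson (2015), and leave-one-out resolvent calculations from random matrix theory (Bai and Silverstein, 2010; Srivastava and Vershynin, 2013).

Section 2 discusses the conditions on the regressors. Section 3 defines the estimator and states the results. Section 4 contains the proofs, and a short supplement records the probability inequalities (I1)–(I4) that they use.

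Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm, $\|\cdot\|_{S_j}$ the Schatten $j$-norm and $\|\cdot\|_{\psi_1}$ the sub-exponential norm. The unit vectors are $e_i$, and $D_h$ is the diagonal matrix with diagonal $h$.

## 2 Identification of second moments in growing dimension

As in HH, let $\sigma^*\in\mathbb R^{p(p+1)/2}$ list the diagonal of $\Sigma^*$ followed by its entries above the diagonal, and put

$$\mathrm v(x)=(x_1^2,\dots,x_p^2,2x_1x_2,\dots,2x_{p-1}x_p)^\top .$$

Then $\operatorname{Var}(Y\mid X)=\mathrm v(X)^\top\sigma^*$, with $\mathrm v_1(X)=1$ and $\sigma_1^*=\operatorname{Var}(B_0)$. Thus $\sigma^*$ is identified if $\mathrm C^\sigma=\mathbb E[\mathrm v(X)\mathrm v(X)^\top]$ is invertible.

For diverging $p$, HH assume in (A5) that $\mathrm v(X)$ is sub-Gaussian after centering. In (A6) they assume that the spectrum of $\mathrm C^\sigma$ stays in a fixed compact subset of $(0,\infty)$. The latter condition has to be relaxed, because it forces $p$ to be bounded.

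**Proposition 1.** *If all eigenvalues of $\mathrm C^\sigma$ lie in $[c_l,c_u]$ with $c_l>0$, then $p\le1+16c_u/c_l^2$.*

We use the following conditions. They are implied by (A5) and by the lower bound in (A6), respectively.

**Assumption 1 (Regressors).** There is $K\ge1$ such that, for all $\beta\in\mathbb R^{p(p+1)/2}$,

- (B1) $\|\beta^\top(\mathrm v(X)-\mathbb E\mathrm v(X))\|_{\psi_1}\le K\|\beta\|$,
- (B2) $\operatorname{Var}(\beta^\top\mathrm v(X))\ge K^{-1}\sum_{k\ge2}\beta_k^2$.

**Example 1.** Let $W=\Lambda Z$, where $\|\Lambda\|$ and $\|\Lambda^{-1}\|$ are bounded. Let the coordinates of $Z$ be independent copies of a fixed centered, bounded variable with at least three support points. Then Assumption 1 holds with $K$ independent of $p$. This includes both designs simulated in HH, as well as correlated versions of them.

## 3 Sign-consistency of the iterated adaptive LASSO estimator

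**Assumption 2 (Coefficients).**

- (B3) $\mathbb E\|A-\mu^*\|^4\le\nu^2$ for some $\nu>0$.
- (B4) $\mu^*$ lies in a known subspace $\mathcal M\subseteq\mathbb R^p$ of dimension $p_0\ge1$.

If each non-constant coefficient has kurtosis at most $\kappa$, then (B3) holds with $\nu=\sqrt\kappa\operatorname{tr}\Sigma^*$. The setting of HH is $\mathcal M=\mathbb R^p$, where (B4) is no restriction. Smaller subspaces allow $p>n$. Put

$$S=\{k\ge2:\sigma_k^*\ne0\},\qquad s=|S|,\qquad\sigma^*_{\min}=\min_{k\in S}|\sigma_k^*|,$$

with $\min\emptyset=\infty$. The variance of the intercept, which contains the regression error, is treated separately. Further, let

$$m=(n-p_0)_+,\qquad q=m/n,\qquad N=m^2/n=qm=q^2n .$$

Suppose that $p_0<n$, and let $\mathbb X$ have rows $X_i^\top$. Let $Q$ be the orthogonal projection onto $(\mathbb X\mathcal M)^\perp$, so that $\widetilde Y=Q(Y_1,\dots,Y_n)^\top$ is the vector of least squares residuals. For a clipping level $T$, define

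$$\widehat\tau=\|\widetilde Y\|^2/m,\qquad Y_i^\sigma=\min\big(\widetilde Y_i^2/q^2,\,T\big)-\widehat\tau\,Q_{ii}/q^2 . \tag{2}$$

To explain (2), put $\tau_i=X_i^\top\Sigma^*X_i$ and $\tau=\mathbb E\tau_i$. Then

$$\mathbb E[\widetilde Y_i^2\mid\mathbb X]=\tau Q_{ii}+\sum_lQ_{il}^2(\tau_l-\tau).$$

We shall show that the last sum is close to $q^2\tau_i$ plus a term common to all $i$. The signal is thus damped by $q^2$, whereas the noise is damped only by $q$.

Starting from $\mathcal A_0=\emptyset$, compute for $t=1,\dots,t_*=\lceil\log_2p\rceil+1$

$$\widehat\beta^{(t)}\in\arg\min_\beta\Big(\frac1n\sum_{i=1}^n\big(Y_i^\sigma-\mathrm v(X_i)^\top\beta\big)^2+2\lambda\sum_{k\ge2,\;k\notin\mathcal A_{t-1}}|\beta_k|\Big), \tag{3}$$

and set $\mathcal A_t=\{k\ge2:|\widehat\beta^{(t)}_k|>\theta\}$. With $\bar{\mathrm v}=n^{-1}\sum_i\mathrm v(X_i)$, the estimator is

$$\widehat\sigma_k=\widehat\beta_k^{(t_*)}\quad(k\ge2),\qquad\widehat\sigma_1=\widehat\tau-\sum_{k\ge2}\bar{\mathrm v}_k\widehat\sigma_k .$$

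### 3.1 The upper bound

**Theorem 2 (Variable selection).** *There is a constant $C_*$, depending only on $K$, with the following property. Let Assumptions 1 and 2 hold, and let $\ell$ satisfy*

$$\log p\le\ell\le K\log n,\qquad N\ge C_*\ell .$$

*Suppose that $s\le n/(\log n)^{C_*}$. Put*

$$r=\nu\sqrt{\ell/N}=\frac{\nu\sqrt{n\ell}}{n-p_0},$$

*and choose $T=nr/\ell$, $\lambda\ge C_*r$ and $\theta\ge C_*\lambda$. If $\sigma^*_{\min}\ge3\theta$, then with probability at least $1-C_*/\ell$,*

$$\operatorname{sign}(\widehat\sigma_k)=\operatorname{sign}(\sigma_k^*)\quad\text{and}\quad|\widehat\sigma_k-\sigma_k^*|\le C_*r\qquad\text{for all }k\ge2,$$

*and $|\widehat\sigma_1-\sigma_1^*|\le C_*\sqrt{s+1}\,r$.*

**Remark 2.** For $p\to\infty$, take $\ell=\log p$. With unrestricted means, a signal $\sigma^*_{\min}\ge3C_*^2\nu\sqrt{n\log p}/(n-p)$ then suffices. For bounded $\nu$ and $n\ge2p$, this improves the signal condition of HH by the factor $p\sqrt{s/\log p}$. For fixed $p$, one lets $\ell$ diverge slowly.

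**Remark 3.** Set $\widehat\sigma_1$ to zero when it is at most $C_*\sqrt{\widehat s+1}\,r$, where $\widehat s$ is the number of selected entries. This recovers the sign of $\sigma_1^*$ too, provided $\sigma_1^*$ is zero or exceeds $2C_*\sqrt{s+1}\,r$. For bounded $\nu$, this requirement is again weaker than that of HH. We do not claim that it is optimal.

**Remark 4.** We always have

$$s\,(\sigma^*_{\min})^2\le\|\Sigma^*\|_F^2\le(\operatorname{tr}\Sigma^*)^2\le\nu^2\qquad(s\ge1). \tag{4}$$

Hence the condition on $s$ is automatic unless $\sigma^*_{\min}$ is within a power of $\log n$ of $\nu/\sqrt n$. The tuning parameters depend on $\nu$ and $K$, and we have not tried to optimize constants.

### 3.2 The lower bound

**Theorem 3 (Optimality).** *There is $c_*\in(0,1)$, depending only on $K$, with the following property. Fix any distribution of $X$ satisfying Assumption 1 with $p\ge17$, any subspace $\mathcal M$ of dimension $p_0\ge1$, and any $n\ge1$. Let*

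$$0<\sigma_0\le c_*\nu\min\big(1,\sqrt{\log p/N}\big),$$

*where the minimum is $1$ if $N=0$. Then for every estimator $\widehat S$ there is a normal distribution of $A$ satisfying Assumption 2, with $s=1$ and $\sigma^*_{\min}=\sigma_0$, under which $\mathbb P(\widehat S\ne S)\ge1/2$.*

The estimator in Theorem 3 may use the distribution of $X$. Knowing this distribution therefore gains at most a constant factor.

**Corollary 4.** *Let $\mathcal M=\mathbb R^p$ and $0<\sigma_0\le c_*\nu$, and let Assumption 1 hold with fixed $K$. Consider all distributions of $A$ with (B3), $\sigma^*_{\min}\ge\sigma_0$ and $s\le n/(\log n)^{C_*}$. Put*

$$m_*=\frac{\nu}{\sigma_0}\sqrt{p\log p}+\frac{\nu^2}{\sigma_0^2}\log p .$$

*There are $c,C>0$, depending only on $K$, such that, as $n,p\to\infty$, uniformly consistent recovery of the signs of $(\sigma_k^*)_{k\ge2}$ is possible if $n\ge p+Cm_*$ and impossible if $n\le p+cm_*$.*

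## 4 Proofs of the main results

The letters $c,C$ denote positive constants that depend only on $K$ and may change from line to line. They do not depend on $C_*$, which is chosen last. We write $L=\log n$.

### 4.1 Proofs for Section 2

*Proof of Proposition 1.* The variables $2W_j$ are coordinates of $\mathrm v(X)$, so $4\mathbb EW_j^2\ge c_l$. The variables $W_j^2$ are coordinates too, and $\mathrm C^\sigma\succeq\mathbb E\mathrm v(X)\,\mathbb E\mathrm v(X)^\top$. Hence $c_u\ge\|\mathbb E\mathrm v(X)\|^2\ge(p-1)c_l^2/16$. ∎

*Proof for Example 1.* Write $\beta^\top\mathrm v(X)=\beta_1+2a^\top Z+Z^\top MZ$ with $M$ symmetric. Then $\|a\|^2+\|M\|_F^2$ is of the same order as $\sum_{k\ge2}\beta_k^2$. Condition (B1) follows from the inequalities of Hoeffding and of Hanson and Wright (Rudelson and Vershynin, 2013). The variance equals

$$\sum_j\operatorname{Var}(2a_jZ_j+M_{jj}Z_j^2)+4(\mathbb EZ_1^2)^2\sum_{j<k}M_{jk}^2 .$$

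Three support points make the covariance matrix of $(Z_j,Z_j^2)$ positive definite, which gives (B2). ∎

**Lemma 1.** *Under Assumption 1, the eigenvalues of $\mathbb E[XX^\top]$ lie in $[c,C]$. There is a $p_0\times p$ matrix $\Xi$ with row space $\mathcal M$ such that $U=\Xi X$ satisfies $\mathbb E[UU^\top]=I$ and*

$$\|U^\top MU-\operatorname{tr}M\|_{\psi_1}\le C\|M\|_F\qquad\text{for all }M\in\mathbb R^{p_0\times p_0}. \tag{5}$$

*Proof.* Since $2W$ is part of $\mathrm v(X)$, the eigenvalues of $\operatorname{Cov}(W)$ lie in $[c,C]$. If $\mathbb EW\ne0$, let $u=\mathbb EW/\|\mathbb EW\|$ and $\xi=u^\top(W-\mathbb EW)$. Then

$$2\|\mathbb EW\|\,\xi=(u^\top W)^2-\xi^2-\|\mathbb EW\|^2 .$$

The right side has bounded variance by (B1), so $\|\mathbb EW\|\le C$. Thus $X$ arises from $(1,(W-\mathbb EW)^\top)^\top$ by a bounded linear map with bounded inverse. This proves the first claim.

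Let the columns of $O$ be an orthonormal basis of $\mathcal M$, and put $\Xi=(O^\top\mathbb E[XX^\top]O)^{-1/2}O^\top$. Then $\|\Xi\|\le C$, and (5) is (B1) for the symmetric part of $\Xi^\top M\Xi$. ∎

### 4.2 The residual projection

This subsection uses only Assumption 1 and

$$n\ge C_1,\qquad N\ge C_1L, \tag{6}$$

where $C_1$ is a sufficiently large constant. In particular $m\ge\sqrt n$ and $1/m\le q$, and powers of $L$ are negligible against positive powers of $m$.

Let $\mathbb U$ have rows $U_i^\top$. For $\gamma\ge0$, put

$$G=\mathbb U^\top\mathbb U,\qquad H=(G+\gamma I)^{-1},\qquad V=\mathbb UH,\qquad R=R_\gamma=I-\mathbb UH\mathbb U^\top,$$

using the pseudo-inverse if necessary. Then $R_0=Q$.

Once an index $i$ is fixed, a prime denotes an object computed without observation $i$. We pad $V'$ with a zero $i$th row, and $R'$ with a zero $i$th row and column. Write $\rho=R_{ii}$ and $w=e_i-V'U_i$. Whenever the inverses exist, $\operatorname{tr}R=m+\gamma\operatorname{tr}H$, and the Sherman–Morrison formula gives

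$$\begin{gathered}\rho=(1+U_i^\top H'U_i)^{-1},\qquad HU_i=\rho H'U_i,\qquad V=V'+w(HU_i)^\top,\\ R=R'+\rho ww^\top,\qquad Re_i=\rho w .\end{gathered} \tag{7}$$

**Lemma 2.** *With probability at least $1-Cne^{-c\sqrt m}$, we have $G\succeq cNI$ and $\operatorname{tr}G^{-1}\le C/q$.*

*Proof.* Let $\gamma=\epsilon N$ for a small constant $\epsilon$. Form $G_1$, $H$ and $R$ from the first $p_0+\lceil m/2\rceil$ observations, so that $\operatorname{tr}R\ge m/2$. By (5), outside an event of probability $2ne^{-c\sqrt{\epsilon m}}$, all these observations satisfy

$$U_i^\top H'U_i\ge\operatorname{tr}H'-\sqrt{\epsilon m}\,\|H'\|_F\ge\operatorname{tr}H'-\sqrt{\operatorname{tr}H'/q}.$$

Suppose that $\operatorname{tr}H\ge4/q$. Since $\operatorname{tr}H'\ge\operatorname{tr}H$, we get $U_i^\top H'U_i\ge2/q$ for each $i$. Then $\operatorname{tr}R<nq/2=m/2$, a contradiction. So $\operatorname{tr}H<4/q$.

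Condition on these observations, and let $\mathcal V$ be the set of unit vectors with $u^\top G_1u\le\gamma$. On $\mathcal V$ we have $u^\top H^{-1}u\le2\gamma$. By the Cauchy–Schwarz inequality, the Rademacher width of $\mathcal V$ in (I1) is at most $\sqrt{2\gamma\operatorname{tr}H}\le\sqrt{8\epsilon m}$. For small $\epsilon$, (I1) applies to the remaining $\lfloor m/2\rfloor$ observations. It gives $u^\top Gu\ge cm$ on $\mathcal V$ with probability at least $1-e^{-cm}$.

All other unit vectors satisfy $u^\top Gu>\gamma$. Hence $G\succeq cNI$. It follows that $G\succeq c(G_1+\gamma I)$, which gives the trace bound. ∎

From now on $\gamma\in\{0,N\}$. Deleting at most two observations changes $m,q,N$ by bounded factors only. Let $\Omega$ be the event on which the following hold:

- The conclusion of Lemma 2 holds for the sample and for all subsamples with at most two observations deleted.
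- $|U_i^\top H'U_i-\operatorname{tr}H'|\le m^{1/4}\|H'\|_F$ for all $i$ and both $\gamma$, in the sample and in all subsamples with one observation deleted.

Then $\mathbb P(\Omega^c)\le\exp(-n^{1/9})$. On $\Omega$, all these samples satisfy

$$\|H\|\le C/N,\qquad\operatorname{tr}H\le C/q,\qquad\|H\|_F\le C/(q\sqrt m). \tag{8}$$

We write $\xi=O_*(a)$ if, for every fixed $d$,

$$\|\xi\mathbf 1_\Omega\|_{L^k}\le Ck^Ca\qquad\text{for }1\le k\le dL .$$

A statement holds *with high probability* if, for every fixed $d$, it fails with probability at most $n^{-d}$. In both definitions the constants, including $C_1$, may depend on $d$. Only finitely many values of $d$, determined by $K$, are used.

Bounds of type $O_*$ can be summed and multiplied, by the inequalities of Minkowski and Hölder. By Markov's inequality, $\xi=O_*(a)$ implies $|\xi|\le L^Ca$ with high probability.

**Lemma 3.** *Let $\bar\rho=\operatorname{tr}R/n$ and $\rho'=(1+\operatorname{tr}H')^{-1}$. On $\Omega$, the numbers $R_{ii}$, $\bar\rho$ and $\rho'$ are at most $Cq$. Any two of them differ by $O_*(q/\sqrt m)$. Moreover,*

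$$\|HU_i\|^2=\bar\rho^{\,2}\operatorname{tr}H^2+O_*(m^{-3/2})=O_*(1/m),\qquad R_{il}=O_*(q/\sqrt m)\quad(l\ne i).$$

*Proof.* Eigenvalue interlacing gives $0\le\operatorname{tr}H'^j-\operatorname{tr}H^j\le\|H'\|^j$ for $j=1,2$. Put $t=q(1+\operatorname{tr}H)$. By (5), (7) and (8), the difference $q/R_{ii}-t$ is $O_*(m^{-1/2})$, and its modulus is at most $Cm^{-1/4}$ on $\Omega$. Also $|q/\rho'-t|\le C/m$.

Since $\operatorname{tr}R=m+\gamma\operatorname{tr}H\le Cm$, some diagonal entry of $R$ is at most $Cq$. Hence $t\ge c$. Thus every $R_{ii}$ and $\rho'$ is at most $Cq$ and equals $q/t+O_*(q/\sqrt m)$. Averaging gives the same for $\bar\rho$.

Next, $\|HU_i\|^2=R_{ii}^2\,U_i^\top H'^2U_i$. By (5) and (8),

$$U_i^\top H'^2U_i=\operatorname{tr}H^2+O_*(q^{-2}m^{-3/2}),\qquad\operatorname{tr}H^2\le C/(q^2m).$$

This proves the claim on $\|HU_i\|^2$. The argument so far also applies to the sample without observation $i$, so $\|H'U_l\|^2=O_*(1/m)$. Finally, $R_{il}=-R_{ii}U_i^\top H'U_l$, and $H'U_l$ is independent of $U_i$. Applying (5) to a rank-one matrix completes the proof. ∎

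Call a non-random function $f$ a *test function* if $\mathbb Ef(X)=0$ and $\|f(X)\|_{\psi_1}\le C$. We identify it with the vector of values $f_i=f(X_i)$. Fix such an $f$, write $D=D_f$, and put

$$F_j=\operatorname{tr}\big[(R_ND)^j\big]=\|R_N^{1/2}DR_N^{1/2}\|_{S_j}^j,\qquad j=2,4 .$$

Since $R_N'\preceq R_N$ and $Q\preceq R_N$, we have $F_j'\le F_j$ and $\|QDQ\|_{S_j}^j\le F_j$. For either value of $\gamma$ and $1\le j\le4$, define

$$M_j=V'^\top D(R'D)^{j-1}V',\qquad b_j=\rho\,w^\top D(R'D)^{j-1}w=\rho\big(f_i\mathbf 1_{\{j=1\}}+U_i^\top M_jU_i\big).$$

The matrices $M_j$ do not depend on $X_i$. By (5), therefore,

$$|U_i^\top M_jU_i-\operatorname{tr}M_j|\le\chi\|M_j\|_F,\qquad1\le j\le4,$$

for a variable $\chi\ge1$ whose $\psi_1$-norm, given the other observations, is at most $C$.

On $\Omega$, the singular value decomposition of the reduced design shows that $V'V'^\top\preceq CR_N'/N$ and $R'\preceq R_N'$. Hence $NM_j$ is a product of $j$ factors $R_N'^{1/2}DR_N'^{1/2}$ and matrices of bounded operator norm. Hölder's inequality for Schatten norms gives

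$$\begin{aligned}N\|M_1\|_F&\le CF_2'^{1/2},&N\|M_j\|_{S_1}&\le CF_j'\quad(j=2,4),\\N\|M_3\|_F&\le CF_4'^{3/4},&N\|M_3\|_{S_1}&\le C(F_2'F_4')^{1/2}.\end{aligned} \tag{9}$$

In particular $0\le b_j\le C\chi F_j'/m$ for $j=2,4$. Since $\sum_lf_l=O_*(\sqrt n)$, Lemma 3 for the full and the reduced sample also gives

$$\operatorname{tr}(V^\top DV)=\sum_lf_l\|HU_l\|^2=O_*\Big(\frac1{q\sqrt m}\Big),\qquad\operatorname{tr}M_1=O_*\Big(\frac1{q\sqrt m}\Big). \tag{10}$$

The next lemma is the central estimate. For a constant function $f$, both $F_2$ and $F_4$ would be of order $m$. Centering makes them much smaller when $q$ is small.

**Lemma 4.** *For every fixed $d$ and $1\le k\le dL$,*

$$\|F_2\|_{L^k}\le CN,\qquad\|F_4\|_{L^k}\le C(1+Nq).$$

*In particular, $F_2\le CN$ and $F_4\le C(1+Nq)$ with high probability.*

*Proof.* Take $\gamma=N$. We may assume $L\le k\le dL$. All variables below have $L^{2k}$-norm at most $(nk)^C$. Thus $\Omega^c$ contributes less than any fixed power of $1/n$ to their $L^k$-norms, and we omit these contributions.

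*Step 1: two tools.* The variable $\rho'^2\operatorname{tr}M_j$ is independent of the centered variable $f_i$. Subtract it from $\rho^2U_i^\top M_jU_i$ and use $\rho^2-\rho'^2=O_*(q^2/\sqrt m)$. This gives

$$n\,\big|\mathbb E[f_i\rho^2U_i^\top M_jU_i]\big|\le CN\big(\mathbb E\|M_j\|_F+m^{-1/2}\|\operatorname{tr}M_j\|_{L^{4/3}}\big). \tag{11}$$

Now let $F\in\{F_2,F_4\}$. Suppose that $F-\delta_i$ does not depend on $X_i$ and that

$$|\delta_i|\le C\chi^2F'/m+O_*(a). \tag{12}$$

The $i$th Doob martingale difference of $F$ equals that of $\delta_i$. Let $\mathbb E'$ integrate over $X_i$ only. By (I2), Jensen's inequality and exchangeability,

$$\begin{aligned}\|F-\mathbb EF\|_{L^k}&\le C\sqrt{kn}\,\|\mathbb E'\delta_i^2\|_{L^{k/2}}^{1/2}+Ckn^{1/k}\|\delta_i\|_{L^k}\\&\le C\big(\sqrt{k/N}+k^3/m\big)\|F\|_{L^k}+L^C\sqrt n\,a .\end{aligned}$$

By (6), the factor in front of $\|F\|_{L^k}$ is at most $1/2$. Hence

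$$\|F\|_{L^k}\le2\mathbb EF+L^C\sqrt n\,a . \tag{13}$$

*Step 2: the bound for $F_2$.* By (7) and exchangeability, $\mathbb EF_2=n\mathbb E[f_i\rho b_1]$. Lemma 3 and (9)–(11) give

$$\mathbb EF_2\le CN+C(\mathbb EF_2)^{1/2}+C,$$

so $\mathbb EF_2\le CN$.

By (7), $F_2-F_2'=2b_2+b_1^2$. Put $x=\rho'\operatorname{tr}M_1$. It does not depend on $X_i$, and

$$x=O_*(m^{-1/2}),\qquad|b_1-x|\le O_*(q)+C\chi F_2'^{1/2}/m .$$

Take $\delta_i=2b_2+b_1^2-x^2$. We use

$$|b_1^2-x^2|\le(b_1-x)^2+2|x||b_1-x|,\qquad2|x|\chi F_2'^{1/2}\le\chi^2F_2'+x^2 .$$

These show that (12) holds with $a=q^2+q/\sqrt m$. Since $\sqrt n\,a\le2N/\sqrt m$, (13) proves the first claim. It follows, for both values of $\gamma$, that

$$b_1=O_*(q+m^{-1/2})=O_*(\sqrt q),\qquad b_2=O_*(q),\qquad\|M_1\|_F=O_*(N^{-1/2}). \tag{14}$$

*Step 3: the bound for $F_4$.* Expanding $R=R'+\rho ww^\top$ gives

$$\mathbb EF_4=n\,\mathbb E\big[f_i\rho\,(b_3+2b_1b_2+b_1^3)\big],$$

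$$F_4-F_4'=4b_4+4b_1b_3+2b_2^2+4b_1^2b_2+b_1^4 .$$

By (14), the terms $2b_1b_2+b_1^3$ contribute at most $CN(q+m^{-1/2})=C(Nq+\sqrt{Nq})$ to the mean. By (9), (11) and Step 2, the term $b_3$ contributes at most

$$C(\mathbb EF_4)^{3/4}+Cm^{-1/2}\|F_2\|_{L^2}^{1/2}(\mathbb EF_4)^{1/2}\le C(\mathbb EF_4)^{3/4}+C(\mathbb EF_4)^{1/2}.$$

Hence $\mathbb EF_4\le C(1+Nq)$.

The Cauchy–Schwarz inequality gives $b_3^2\le b_2b_4$, so $0\le F_4-F_4'\le6b_4+O_*(q^2)$. Thus (12) holds with $a=q^2$. Since $\sqrt n\,q^2=n^{-1/6}(Nq)^{2/3}$, (13) proves the second claim. ∎

For $h\in\mathbb R^n$, write $J_h=QD_hQ$.

**Lemma 5.** *For a test function $f$ there is a variable $\alpha_f=O_*(q/\sqrt m)$, the same for all $i$, such that*

$$(J_f)_{ii}=q^2f_i+\alpha_f+O_*(q/\sqrt n),\qquad\|J_fe_i\|=O_*(q),\qquad(J_f)_{il}=O_*(Lq/\sqrt m)\quad(l\ne i).$$

*Proof.* Take $\gamma=0$, so that $\bar\rho=q$ on $\Omega$. Put $\alpha_f=q^2\operatorname{tr}(V^\top DV)$, which has the stated size by (10). By (7),

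$$\operatorname{tr}(V^\top DV)-\operatorname{tr}M_1=-2\rho\,U_i^\top H'M_1U_i+\|HU_i\|^2(f_i+U_i^\top M_1U_i).$$

Since $\|H'M_1\|_{S_1}\le\|H'\|_F\|M_1\|_F$, the first term is $O_*((mN)^{-1/2})$. The second is $O_*(m^{-1}+N^{-1}m^{-1/2})$. Together with (14), this shows that

$$U_i^\top M_1U_i=\alpha_f/q^2+O_*(N^{-1/2}).$$

Insert this and $\rho^2=q^2+O_*(q^2/\sqrt m)$ into $(J_f)_{ii}=\rho^2(f_i+U_i^\top M_1U_i)$. The resulting errors are $O_*(q^2/\sqrt N+q^2/\sqrt m+q/m)=O_*(q/\sqrt n)$.

Next, $\|J_fe_i\|^2=\rho(b_2+b_1^2)=O_*(q^2)$. Finally,

$$(J_f)_{il}=-\rho\,U_i^\top V'^\top DQ'e_l+b_1Q_{il}.$$

The vector $V'^\top DQ'e_l$ is independent of $U_i$. Its norm is $O_*(N^{-1/2}L\sqrt q)=O_*(L/\sqrt m)$, because $Q'_{ll}\le Q_{ll}\le Cq$. Now apply (5) and Lemma 3. ∎

### 4.3 Proofs for Section 3.1

By rescaling $Y$, assume that $\nu=1$. We may assume $\ell\ge C_*$, since otherwise the theorem asserts nothing. Then $n$ is large.

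Condition (6) holds for large $C_*$. Indeed, if $p_0\ge n/2$ then $N\ge C_*\log(n/2)$, and otherwise $N\ge n/4$. By (4) we have $s\le N=q^2n$, which together with $s\le n/L^{C_*}$ gives $s\le m/L^{C_*/2}$. So, for any prescribed constant $C'$, we may assume

$$s+2\le m/L^{C'}. \tag{15}$$

Since $p\le n^K$, statements that hold with high probability survive union bounds over $p^2$ cases. We shall use

$$nr=\sqrt{n\ell}/q=T\ell,\qquad n/T\le nr,\qquad q^2nr=\sqrt{N\ell}.$$

Put $\varepsilon_i=X_i^\top(A_i-\mu^*)$, so that $\widetilde Y=Q\varepsilon$. Given $\mathbb X$, the $\varepsilon_i$ are independent and centered with variances $\tau_i$. Let $\kappa_i=\mathbb E[\varepsilon_i^4\mid X_i]$. By (B1), (B3), Lemma 1 and Minkowski's inequality, $\|\kappa_i\|_{L^k}\le Ck^2$. Also $\tau\le C$, and $g_i=\tau_i-\tau$ defines a test function $g$. Finally, put $\eta_i=Y_i^\sigma-\tau_i$.

**Lemma 6.** *Consider at most $p^2$ vectors $h\in\mathbb R^n$ that are functions of $\mathbb X$. Suppose that for each of them there is a test function $f$ such that, with high probability,*

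$$\sum_ih_i=0,\qquad\max_i|h_i-f_i|\le\sqrt q/L^3. \tag{16}$$

*Then, with probability at least $1-C/\ell$, we have $|\widehat\tau-\tau|\le Cr$ and $|h^\top\eta|\le Cnr$ for all these $h$.*

*Proof. Step 1: an event for the regressors.* Put $\Delta=\operatorname{diag}(\sqrt{\tau_1},\dots,\sqrt{\tau_n})$. We claim that, with high probability, all the vectors $h$ satisfy

$$\sum_ie^{c|h_i|}\le Cn,\qquad\sum_i\kappa_i^2\le Cn,\qquad\max_i(|h_i|+\tau_i)\le CL, \tag{17}$$

$$\|J_h\|_F+\|\Delta J_h\Delta\|_F\le C\sqrt N,\qquad\|\Delta J_h\Delta\|\le C\sqrt{N/\ell}, \tag{18}$$

$$\max_i\|J_he_i\|\le L^Cq,\qquad\max_{i,l}|(J_h-q^2D_h)_{il}|\le Cq/L^3. \tag{19}$$

For small $c$, (17) follows from $|h_i|\le|f_i|+1$, Rosenthal's inequality with a large fixed exponent, and sub-exponential tails. By the triangle inequality, it suffices to check (18) and (19) for $f$ and for $u=h-f$ separately.

For $f$, (19) follows from Lemma 5, and $\|J_f\|_F\le C\sqrt N$ follows from Lemma 4. Put $P=Q\Delta^2Q=\tau Q+J_g$. Then

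$$\|\Delta J_f\Delta\|_F=\big(\operatorname{tr}(J_fPJ_fP)\big)^{1/2}\le\|J_fP\|_F\le\tau\|J_f\|_F+\|J_f\|_{S_4}\|J_g\|_{S_4}\le C\sqrt N .$$

Further, $\|\Delta J_f\Delta\|\le\|P\|\|J_f\|$. If $Nq\le1$, Lemma 4 bounds this product by $C$. If $Nq>1$, then $N>n^{1/3}$ and the trivial bound $CL^2$ suffices. Both cases give (18).

For $u$, use (17) together with

$$\|J_u\|_F\le\sqrt m\,\|u\|_\infty\le\sqrt N/L^3,\qquad\|J_ue_i\|\le C\sqrt q\,\|u\|_\infty,\qquad|(J_u)_{il}|\le Cq\|u\|_\infty .$$

This proves the claim.

By Lemma 3, we may also assume that $\Omega$ holds and that all entries of $Q-qI$ have modulus at most $L^Cq/\sqrt m$. The same lemma gives $\sum_iQ_{ii}g_i=O_*(\sqrt m)$. Hence, by Lemma 5 and Markov's inequality, with probability at least $1-C/\ell$,

$$\sum_i\big((J_g)_{ii}-q^2g_i-\alpha_g\big)^2\le q^2\ell,\qquad\Big|\sum_iQ_{ii}g_i\Big|\le\sqrt{m\ell}. \tag{20}$$

We now condition on regressors with all these properties. Each bound below holds for all $h$ simultaneously, with conditional probability at least $1-C/\ell$.

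*Step 2: decomposition.* Put

$$y_i=\widetilde Y_i/q,\qquad\omega_i=(y_i^2-T)_+-(\varepsilon_i^2-T)_+,\qquad a_i=(J_h)_{ii}-q^2h_i .$$

Since $\sum_ia_i=\operatorname{tr}J_h=\sum_ih_iQ_{ii}$, we have

$$h^\top\eta=\sum_ih_i\big(\min(\varepsilon_i^2,T)-\tau_i\big)-h^\top\omega+q^{-2}(E_1+E_2+E_3+E_4), \tag{21}$$

where

$$E_1=\sum_ia_ig_i,\quad E_2=(\tau-\widehat\tau)\operatorname{tr}J_h,\quad E_3=\sum_ia_i(\varepsilon_i^2-\tau_i),\quad E_4=\sum_{i\ne l}(J_h)_{il}\varepsilon_i\varepsilon_l .$$

*Step 3: the first two terms.* The mean of the first sum in (21) has modulus at most $\sum_i|h_i|\kappa_i/T\le Cn/T$. For $k\ge2$, the absolute central moments of order $k$ of its summands add up to at most

$$T^{k-2}\sum_i|h_i|^k\kappa_i\le T^{k-2}C^kk!\,n,$$

by (17) and the Cauchy–Schwarz inequality. Bernstein's inequality bounds the centered sum by $C(\sqrt{n\ell}+T\ell)\le Cnr$, with failure probability $2e^{-3\ell}$ for each $h$. Note that $p^2e^{-3\ell}\le e^{-\ell}$.

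Apply (I3) to $y-\varepsilon=q^{-1}(Q-qI)\varepsilon$. This gives $\mathbb E\|y-\varepsilon\|_\infty\le L^C/\sqrt q$, so by Markov's inequality we may assume $\|y-\varepsilon\|_\infty\le n^{-1/5}\sqrt T$. Then $\omega_i=0$ unless $|\varepsilon_i|\ge\sqrt T/2$, and in that case

$$|\omega_i|\le|y_i^2-\varepsilon_i^2|\le Cn^{-1/5}\varepsilon_i^4/T .$$

We may also assume $\sum_i\varepsilon_i^4\le n\ell$. Hence $|h^\top\omega|\le Cn/T\le Cnr$.

*Step 4: each $E_j$ has modulus at most $C\sqrt{N\ell}$.* We have $\operatorname{tr}(J_hD_g)=\operatorname{tr}(J_gD_h)$ and $\sum_ih_i=0$. Therefore

$$E_1=\sum_ih_i\big((J_g)_{ii}-q^2g_i-\alpha_g\big),$$

and (17) and (20) give $|E_1|\le Cq\sqrt{n\ell}$.

Since $2\tau_i\tau_l\le\kappa_i+\kappa_l$, we have $\operatorname{Var}(\varepsilon^\top Q\varepsilon)\le2\sum_iQ_{ii}\kappa_i\le Cm$. Chebyshev's inequality and (20) give $|\widehat\tau-\tau|\le C\sqrt{\ell/m}\le Cr$. As $|\operatorname{tr}J_h|\le\sqrt m\,\|J_h\|_F$, this bounds $E_2$.

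By (I3) and (19), $\mathbb E\max_h|E_3|\le CL^{-3}\sqrt{N\ell}$. Markov's inequality bounds $E_3$.

For $E_4$ we replace the errors by bounded, centered variables. Let $b=(n\ell)^{1/4}$ and $\mu_i=\mathbb E[\varepsilon_i\mathbf 1_{\{|\varepsilon_i|\le b\}}]$. Using independent coins, set $\xi_i=-b\operatorname{sign}(\mu_i)$ with probability $|\mu_i|/(b+|\mu_i|)$, and $\xi_i=\varepsilon_i\mathbf 1_{\{|\varepsilon_i|\le b\}}$ otherwise.

Then $\mathbb E\xi_i=0$ and $|\xi_i|\le b$. Since $b|\mu_i|\le\mathbb E[\varepsilon_i^2\mathbf 1_{\{|\varepsilon_i|>b\}}]$, we also have $\mathbb E\xi_i^2\le\tau_i$ and

$$\mathbb P(\xi\ne\varepsilon)\le2\sum_i\kappa_i/b^4\le C/\ell .$$

Apply (I4) with $t=3\ell$, using (17)–(19). On $\{\xi=\varepsilon\}$, this gives

$$|E_4|\le C\Big(\sqrt{N\ell}+\ell\sqrt{N/\ell}+L^Cn^{1/4}q+\ell^2\sqrt{n\ell}\,q/L^3\Big)\le C\sqrt{N\ell}.$$

Inserting these bounds into (21) proves the lemma. ∎

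We next construct the vectors $h$. Let $z_{i1}=1$ and $z_{ik}=\mathrm v_k(X_i)-\mathbb E\mathrm v_k(X)$ for $k\ge2$, and let $\mathbb Z$ have rows $z_i^\top$. Using $z_i$ in place of $\mathrm v(X_i)$ in (3) changes only the unpenalized first coordinate, so we do this from now on. We have $\tau_i=z_i^\top\beta^*$, where $\beta_1^*=\tau$ and $\beta_k^*=\sigma_k^*$ for $k\ge2$.

By Assumption 1, the eigenvalues of $\mathbb E[z_iz_i^\top]$ lie in $[c,C]$, and $\|a^\top z_i\|_{\psi_1}\le C\|a\|$. By Bernstein's inequality, the unit vectors with $\|\delta\|_1\le4\sqrt{s+1}$ have Rademacher width at most $C\sqrt{(s+1)\ell}$. Thus (I1) and (15) give a constant $c_0>0$ such that, with high probability,

$$n^{-1}\|\mathbb Z\delta\|^2\ge c_0\|\delta\|^2\qquad\text{whenever }\|\delta\|_1\le4\sqrt{s+1}\,\|\delta\|. \tag{22}$$

The same holds with any one row of $\mathbb Z$ deleted.

**Lemma 7.** *Let $\mathcal I\supseteq S\cup\{1\}$ be a fixed set with $|\mathcal I|\le s+2$. Let $\widehat\beta^{\mathcal I}$ be the least squares estimator from regressing $Y^\sigma$ on the columns of $\mathbb Z$ in $\mathcal I$. For every fixed unit vector $a$ supported on $\mathcal I\setminus\{1\}$, there are a function $h$ of $\mathbb X$ and a test function $f$ such that, with high probability, (16) holds and*

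$$a^\top(\widehat\beta^{\mathcal I}-\beta^*)=h^\top\eta/n .$$

*Proof.* Restrict all vectors to $\mathcal I$. Put $\Gamma=\mathbb E[z_iz_i^\top]$ and $\widehat\Gamma=n^{-1}\sum_lz_lz_l^\top$, and define

$$h_i=a^\top\widehat\Gamma^{-1}z_i,\qquad f_i=a^\top\Gamma^{-1}z_i .$$

The stated identity is the least squares formula. Since $z_{i1}=1$, we have $\sum_ih_i=na_1=0$ and $\mathbb Ef_i=a_1=0$. So $f$ is a test function.

Let $\widehat\Gamma'=n^{-1}\sum_{l\ne i}z_lz_l^\top$ and

$$u=\widehat\Gamma'^{-1}a-\Gamma^{-1}a=\widehat\Gamma'^{-1}\Big(a-\frac1n\sum_{l\ne i}z_lf_l\Big).$$

Because $\mathbb E[z_lf_l]=a$, each coordinate of the bracket is $O_*(n^{-1/2})$. By (22), $\|u\|\le L^C\sqrt{|\mathcal I|/n}$ with high probability. As $u$ is independent of $z_i$, a bound of the same form holds for $|u^\top z_i|$. The Sherman–Morrison formula gives

$$h_i=\frac{f_i+u^\top z_i}{1+z_i^\top\widehat\Gamma'^{-1}z_i/n}.$$

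With high probability, $|f_i|\le CL$ and the denominator lies in $[1,1+CL^2|\mathcal I|/n]$. Hence $|h_i-f_i|\le L^C\sqrt{(s+2)/n}$, which is at most $\sqrt q/L^3$ by (15). ∎

*Proof of Theorem 2.* Let $\beta^\circ=\widehat\beta^{S\cup\{1\}}$, extended by zeros. Apply Lemmas 6 and 7 with $\mathcal I=S\cup\{1,k\}$ and $a=e_k$ for all $k\ge2$. If $\mathbb E\mathrm v_S(X)\ne0$, also include $\mathcal I=S\cup\{1\}$ with $a$ proportional to this vector, whose norm is at most $C\sqrt s$. With probability at least $1-C/\ell$, we obtain

$$\max_{k\in S}|\beta_k^\circ-\sigma_k^*|\le Cr,\qquad\big|\mathbb E\mathrm v_S(X)^\top(\beta_S^\circ-\sigma_S^*)\big|\le C\sqrt s\,r, \tag{23}$$

and $|\widehat\beta_k^{S\cup\{1,k\}}|\le Cr$ for $k\in S^c=\{k\ge2:k\notin S\}$.

For $k\in S^c$, partitioned regression shows that $n^{-1}\mathbb Z_k^\top(Y^\sigma-\mathbb Z\beta^\circ)$ equals $\widehat\beta_k^{S\cup\{1,k\}}$ times a number in $[0,\|\mathbb Z_k\|^2/n]$. With high probability, $\|\mathbb Z_k\|^2\le Cn$ for all columns $\mathbb Z_k$. So for large $C_*$,

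$$\max_{k\in S^c}\big|n^{-1}\mathbb Z_k^\top(Y^\sigma-\mathbb Z\beta^\circ)\big|\le\lambda/2,\qquad\min_{k\in S}|\beta_k^\circ|\ge2\theta . \tag{24}$$

Let $d_t=|\mathcal A_t\triangle S|$, so that $d_0=s$. Suppose that $d_t\le s$, and put $\delta=\widehat\beta^{(t+1)}-\beta^\circ$. Compare the values of the objective at $\widehat\beta^{(t+1)}$ and at $\beta^\circ$. By (24) and the normal equations for $\beta^\circ$,

$$n^{-1}\|\mathbb Z\delta\|^2+\lambda\|\delta_{S^c\setminus\mathcal A_t}\|_1\le2\lambda\|\delta_{\mathcal A_t\triangle S}\|_1\le2\lambda\sqrt{d_t}\,\|\delta\| .$$

At most $2s+1$ indices lie outside $S^c\setminus\mathcal A_t$. Hence $\|\delta\|_1\le4\sqrt{s+1}\,\|\delta\|$, and (22) gives $\|\delta\|\le2\lambda\sqrt{d_t}/c_0$. Every $k\in\mathcal A_{t+1}\triangle S$ has $|\delta_k|\ge\theta$. For $C_*\ge4/c_0$, therefore,

$$d_{t+1}\le\|\delta\|^2/\theta^2\le d_t/4 .$$

Since $s<p^2$, we get $d_{t_*-1}=0$, and then $\widehat\beta^{(t_*)}=\beta^\circ$. The assertions for $k\ge2$ follow from (23).

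For the first coordinate, let $\bar\tau$ and $\bar z$ be the averages of the $\tau_i$ and the $z_i$. Then

$$\widehat\sigma_1-\sigma_1^*=\widehat\tau-\bar\tau-\big(\mathbb E\mathrm v_S(X)+\bar z_S\big)^\top(\beta_S^\circ-\sigma_S^*).$$

By Chebyshev's inequality and (15), we have $|\bar\tau-\tau|\le r$ and $\|\bar z_S\|\le1$ with probability at least $1-C/\ell$. Lemma 6 and (23) now give $|\widehat\sigma_1-\sigma_1^*|\le C\sqrt{s+1}\,r$. ∎

### 4.4 Proofs for Section 3.2

*Proof of Theorem 3.* Additional observations can be ignored, so it suffices to prove the conclusion for some sample size at least $n$. If (6) fails, increase $n$ to the first value at which it holds. This value is at most $2p_0+C$, and each added observation increases $N$ by at most $2$. The new $N$ is therefore at most $C\log p$. In all cases we may thus assume (6), together with

$$\sigma_0\le c_*\nu,\qquad N\sigma_0^2\le Cc_*^2\nu^2\log p .$$

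Let $\tau=\nu/4$. Under hypothesis $j\in\{1,\dots,p-1\}$, let $B_0$ and $B_j$ be independent normal variables with variances $\tau-\sigma_0\mathbb EW_j^2$ and $\sigma_0$. Let all other coefficients be constant. For small $c_*$, the first variance is at least $\tau/2$, and

$$\mathbb E\|A-\mu^*\|^4\le3(\tau+\sigma_0)^2\le\nu^2 .$$

The sets $S$ are distinct singletons. The conditional variance of $Y$ is $\tau+\sigma_0f^{(j)}(X)$, with the test function $f^{(j)}(X)=W_j^2-\mathbb EW_j^2$.

Give the mean the prior $\mu^*=\Xi^\top\zeta\in\mathcal M$, where $\zeta\sim\mathcal N(0,(\tau/N)I)$. Given $\mathbb X$, the response vector is then centered normal with covariance

$$\tau(I+\mathbb U\mathbb U^\top/N)+\sigma_0D_{f^{(j)}}=\tau R_N^{-1}+\sigma_0D_{f^{(j)}} .$$

Call the joint law of the data $P_j$, and define $P_0$ in the same way with covariance $\tau R_N^{-1}$. The eigenvalues $x_1,\dots,x_n$ of $(\sigma_0/\tau)R_N^{1/2}D_{f^{(j)}}R_N^{1/2}$ are at least $-1/2$, and $x-\log(1+x)\le x^2$ in this range. Lemma 4 gives

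$$\operatorname{KL}(P_j,P_0)=\frac12\,\mathbb E\sum_i\big(x_i-\log(1+x_i)\big)\le\frac{\sigma_0^2}{2\tau^2}\,\mathbb EF_2\le Cc_*^2\log p\le\frac14\log(p-1)$$

for small $c_*$. By Fano's inequality, the error probability averaged over $j$ and the prior is at least

$$1-\frac14-\frac{\log2}{\log(p-1)}\ge\frac12 .$$

Hence some pair $(j,\mu^*)$ has error probability at least $1/2$. ∎

*Proof of Corollary 4.* For $x>0$, the inequality $N\ge x$ is equivalent to $n-p\ge x/2+\sqrt{x^2/4+xp}$. The right side is of order $x+\sqrt{xp}$. Take $x$ to be a large or a small multiple of $(\nu/\sigma_0)^2\log p$. In the first case apply Theorem 2 with $\ell=\log p$, $\lambda=C_*r$ and $\theta=C_*\lambda$. In the second case apply Theorem 3. ∎

## A Supplement: Probability inequalities

**(I1) Small-ball bound.** Let $\phi_1,\dots,\phi_k$ be i.i.d. vectors with $\mathbb E(u^\top\phi_1)^2\ge a_1>0$ and $\mathbb E(u^\top\phi_1)^4\le a_2$ for all unit vectors $u$. The Rademacher width of a set $\mathcal V$ of unit vectors is $\mathbb E\sup_{u\in\mathcal V}k^{-1/2}\sum_i\epsilon_iu^\top\phi_i$, where the $\epsilon_i$ are independent random signs. There is $c=c(a_1,a_2)>0$ such that, if this width is at most $c\sqrt k$, then

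$$\mathbb P\Big(\inf_{u\in\mathcal V}\sum_i(u^\top\phi_i)^2\ge ck\Big)\ge1-e^{-ck}.$$

This is Tropp (2015, Proposition 5.1) combined with the Paley–Zygmund inequality.

**(I2) Martingale moments** (Pinelis, 1994, Theorem 4.1). For martingale differences $\xi_i$ with respect to $(\mathcal F_i)$, for $k\ge2$, and with an absolute constant $C$,

$$\Big\|\sum_i\xi_i\Big\|_{L^k}\le C\sqrt k\,\Big\|\sum_i\mathbb E[\xi_i^2\mid\mathcal F_{i-1}]\Big\|_{L^{k/2}}^{1/2}+Ck\,\big\|\max_i|\xi_i|\big\|_{L^k}.$$

**(I3) Maxima.** Let the $\xi_i$ be independent and centered, and let $|a_{ji}|\le a$ for $j\le M$. Symmetrization and Hoeffding's inequality give

$$\mathbb E\max_{j\le M}\Big|\sum_ia_{ji}\xi_i\Big|\le Ca\Big(\log(2M)\sum_i\mathbb E\xi_i^2\Big)^{1/2}.$$

**(I4) Quadratic forms.** Let the $\xi_i$ be independent and centered, with $|\xi_i|\le b$ and $\mathbb E\xi_i^2\le\Delta_{ii}^2$ for a diagonal matrix $\Delta$. Let $J$ be symmetric and $t>0$. With probability at least $1-Ce^{-t}$,

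$$\Big|\sum_{i\ne l}J_{il}\xi_i\xi_l\Big|\le C\Big(\sqrt t\,\|\Delta J\Delta\|_F+t\|\Delta J\Delta\|+t^{3/2}b\max_i\|\Delta Je_i\|+t^2b^2\max_{i\ne l}|J_{il}|\Big),$$

where $C$ is an absolute constant. This is Giné, Latała and Zinn (2000, Theorem 3.3) combined with the decoupling inequality of de la Peña and Montgomery-Smith (1995). We have used that deleting the diagonal of a matrix at most doubles its operator norm.
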